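\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{graphicx}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{result}{Result}

\newcommand{\e}{\mathrm{e}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\PP}{\mathsf{P}}
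\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\rin}{\mathrm{in}}
\newcommand{\rout}{\mathrm{out}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Weyl}{Weyl}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rank}{rank}

\title{Prime factors of magic on qudits: reversible pure-state conversion, catalysts, and complex conjugation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any two entangled bipartite pure states can be exchanged for each other, in bulk, with vanishing loss per copy. For magic states under stabiliser operations, some pairs are known to be irreversible. In this paper we determine all the reversible pairs of pure states, on qudits of every dimension $d\geq 2$. Once its Pauli stabilisers are factored out, a pure state splits uniquely into \emph{prime} states, up to Clifford isomorphism. Our main theorem is a conservation law for these factors. Suppose that the prime factors of an input and a target come from a fixed finite set, and that the stabiliser nullity of the input exceeds that of the target by at most $\ell\geq 0$. If a stabiliser operation reaches the target with fidelity $F$, then the two factorisations differ in $O(\ell+\log(1/F))$ places. The constant depends on $d$ and on the set of primes, but not on the number of qudits. The proof compares the Bell sampling distributions of the two states through a version of Chang's lemma for product measures. We obtain the following consequences for pure non-stabiliser states.
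\begin{itemize}
    \item Two states are asymptotically reversibly interconvertible if and only if they have the same prime factors in the same proportions. In that case a finite, exact protocol already achieves the rate.
    \item For every other pair the fidelity decays exponentially near the only rate at which reversibility could occur. This persists with a small linear supply of arbitrary magic, and with any number of copies of a fixed pure catalyst.
    \item No countable set of pure states reversibly generates all single-qudit states.
    \item A state can be converted into its complex conjugate at rate one only if the two are already equivalent as single copies. Thus the four-copy Clifford conjugation of stabiliser states, due to Allcock, Doriguello, Ivanyos, and Santha, has no counterpart for almost any state, however many copies are used.
\end{itemize}
\end{abstract}

\newpage
\tableofcontents
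\newpage

\section{Introduction}

In the usual approach to fault tolerance, Clifford gates and Pauli measurements are cheap, and all other operations are paid for with magic states~\cite{BK05}. Different computations call for different magic states, so it matters at what rates stabiliser operations can exchange one for another~\cite{GF19,BCHK20}. The resource theory that studies these rates~\cite{VMGE14} was modelled on entanglement. There, collective operations on many copies make any two entangled bipartite pure states reversibly interconvertible~\cite{BBPS96}. For magic, irreversibility has been shown in particular cases by finding two monotones that disagree~\cite{WWS20,BCHK20}. This leaves open whether collective operations produce \emph{any} non-trivial reversible conversion between pure magic states.

Clifford operations that mix several copies can be surprisingly strong. To extend Bell sampling to qudits, Allcock, Doriguello, Ivanyos, and Santha~\cite{ADIS25} used Lagrange's four-square theorem to build a single Clifford unitary that turns four copies of any stabiliser state into four copies of its complex conjugate, up to a Pauli operator. It is natural to ask whether magic states obey many-copy identities of this kind. One could allow an unbounded number of copies, adaptive measurements, a small error, full knowledge of the state, and a target other than the conjugate.

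In this work, we show that they obey none. Every reversible conversion between pure magic states can be replaced by a regrouping of tensor factors that are already present in a single copy. This follows from a one-shot inequality, which shows that each new factor has to be paid for, either in stabiliser nullity or in fidelity. Bell sampling is the main tool in its proof.

\subsection{Prime factors of magic}

We begin with some notation; precise definitions are in Section~\ref{sec:prelim}. Let $\W_\bx$, $\bx\in\mathbb{Z}_d^{2n}$, be the Weyl operators on $n$ qudits. The unsigned stabiliser group of a pure state is $\Weyl(\psi)\triangleq\{\bx:|\langle\psi|\W_\bx|\psi\rangle|=1\}$. The state lies in a stabiliser code of this group, and the logical state that it encodes is its \emph{core}. The \emph{stabiliser nullity}~\cite{BCHK20} is
\begin{align*}
    \nu(\psi)\triangleq n-\log_d|\Weyl(\psi)|,
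\end{align*}
so the core lives in dimension $d^{\nu(\psi)}$. For composite $d$ the nullity need not be an integer, and $|\Weyl(\psi)|$ is the stabiliser size of~\cite{ADIS25}.

We write $\psi\cong\phi$ if the two cores are related by a Clifford isomorphism, that is, by a unitary that maps Weyl operators to multiples of Weyl operators. For prime $d$, this says that a Clifford unitary maps one state to the other after padding with copies of $|0\rangle$. A non-trivial core is \emph{prime} if no Clifford isomorphism turns it into a non-trivial tensor product. For example, the qubit states $|T\rangle$, $|CS\rangle$ and $|CCZ\rangle$ are prime.

\begin{result}\label{res:factorisation}
    For every $d\geq2$, the core of any pure state is Clifford isomorphic to a tensor product of primes. These are unique up to order and Clifford isomorphism.
\end{result}

Let $m_\pi(\psi)$ be the multiplicity of the prime $\pi$ in $|\psi\rangle$. These numbers are highly discontinuous, since an arbitrarily small perturbation of a product of primes is typically a single large prime. One would not expect them to constrain approximate conversions. Our main result shows that they do.

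By a \emph{stabiliser operation} we mean a trace-non-increasing map whose Choi operator is a non-negative combination of stabiliser states. This class contains all protocols built from stabiliser ancillas, Clifford gates, Pauli measurements, discarding and classical control. It also contains the completely stabiliser-preserving channels~\cite{SC19}, which form a strictly larger class than such protocols~\cite{HHG22}. Post-selection is allowed, but the success probability is counted in the fidelity.

\begin{result}[Conservation of prime factors]\label{res:main}
    Let $d\geq2$ and let $\PP$ be a finite set of pairwise inequivalent primes. There is a constant $C=C(d,\PP)$ with the following property. Let $|\Psi\rangle$ and $|\Phi\rangle$ be pure states, on any numbers of qudits, whose prime factors all lie in $\PP$. If a stabiliser operation $\Lambda$ achieves $\langle\Phi|\Lambda(\Psi)|\Phi\rangle=F>0$, then
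    \begin{align*}
        \sum_{\pi\in\PP}|m_\pi(\Psi)-m_\pi(\Phi)|\leq C\left(\max\{\nu(\Psi)-\nu(\Phi),0\}+\ln\frac1F\right).
    \end{align*}
\end{result}

The linear dependence on each term is optimal. Discarding $k$ factors has $F=1$ and lowers the nullity by $\Theta(k)$. Outputting maximally mixed states in place of $k$ additional factors loses no nullity and has $F=\e^{-\Theta(k)}$.

The proof has three steps. Write $\Delta$ for the quantity in brackets.
\begin{enumerate}
    \item A product of primes has exponentially small weight in any code with many checks. Hence some branch of $\Lambda$ is a Clifford isomorphism between two codes with only $O(\Delta)$ checks, and it attains overlap $\e^{-O(\Delta)}$.
    \item This branch relates Bell samples of $|\Psi\rangle$ linearly to Bell samples of $|\Phi\rangle$, up to relative entropy $O(\Delta)$. A Bell sample of a single prime is biased, whereas a linear function of many independent Bell samples is almost unbiased. We deduce that, modulo one submodule of size $\e^{O(\Delta)}$, almost every output factor depends on boundedly many input factors.
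    \item With boundedly many inputs there are only finitely many possibilities. Either the output factor is one of those inputs, or it costs a constant factor in overlap. A sunflower argument makes these costs multiply.
\end{enumerate}

\paragraph*{Related work.} Beverland, Campbell, Howard, and Kliuchnikov~\cite{BCHK20} introduced the nullity and showed that exact conversion between $|T\rangle$ and $|CCZ\rangle$ is irreversible. The bounds of Wang, Wilde, and Su~\cite{WWS20} give irreversibility, with vanishing error, for a pair of qutrit states. The closest recent work is~\cite{CC26}, which uses an inequality between fidelity and nullity to prove that joint compilation of controlled-Clifford gates is irreversible. Our Lemma~\ref{lem:codes} is an estimate of the same kind, and we do not claim the robustness of the nullity bound as a new idea. Our contribution is to determine when that bound can be attained or approached. Reversibility for random states is studied in~\cite{LXWCL26}. The class of operations matters: if all asymptotically magic-non-generating maps are allowed, the theory becomes reversible~\cite{BG15,HY24,Lam24}.

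Several of our techniques are borrowed. The proof of Result~\ref{res:factorisation} follows Kneser's proof of the unique decomposition of Euclidean lattices~\cite{Kne54}. Lemma~\ref{lem:chang} is a variant of Chang's lemma~\cite{Cha02}. Its use of Riesz products and relative entropy follows~\cite{San12,IMR14,Lee17}, and we add a greedy construction that turns them into a bound on Hamming weight. The final iteration is the argument of Erd\H{o}s and Rado~\cite{ER60}.

\subsection{Applications}

Table~\ref{tab:results} compares our main application with earlier irreversibility results.

\subsubsection{Reversible conversions and catalysts}

The rate $R(\psi\to\phi)$ is the supremum of all $r\geq 0$ such that stabiliser operations convert $|\psi\rangle^{\otimes N}$ into $|\phi\rangle^{\otimes\lfloor rN\rfloor}$ with fidelity tending to $1$. The pair is \emph{reversible} if $R(\psi\to\phi)R(\phi\to\psi)=1$.

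\begin{result}\label{res:reversible}
    Let $d\geq 2$ and let $|\psi\rangle,|\phi\rangle$ be pure non-stabiliser states. Then $R(\psi\to\phi)\leq\nu(\psi)/\nu(\phi)$, and the following are equivalent: the pair is reversible; this bound is attained; the prime multiplicities of the two states are proportional; $\psi^{\otimes a}\cong\phi^{\otimes b}$ for some integers $a,b\geq1$.
\end{result}

For prime $d$, it follows that any conversion between Clifford-inequivalent pure single-qudit magic states has rate strictly below $1$. This holds even if the source is highly magical and the target is very close to a stabiliser state.

When the conditions fail, Theorem~\ref{thr:rates} gives an exponential strong converse. It tolerates a small linear supply of arbitrary states, and any number of copies of a fixed pure catalyst that must be returned together with the output. Some restriction on the catalyst is necessary. With a suitably entangled catalyst that is returned only approximately, a permutation of registers converts any pure state into any other~\cite{LTW13}.

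\subsubsection{Reversible generating sets}

When no single state can serve as a currency, one may hope for a short list of currencies. For multipartite entanglement this was proposed in~\cite{BPRST00}, and finite lists were recently ruled out~\cite{Fin26,Cur26}. For magic we can say exactly what a list generates (Corollary~\ref{cor:generating}), and in particular we obtain the following.

\begin{result}\label{res:generating}
    For every $d\geq2$, no countable set of pure states reversibly generates all pure single-qudit states, when each state is to be exchanged for a finite combination of generators.
\end{result}

\subsubsection{Complex conjugation}

We return to the identity of~\cite{ADIS25}. Whether a state can be mapped to its conjugate by \emph{local} operations has been studied under the name of chirality~\cite{VSKZ25,ELLMPY26}. We settle the corresponding question for pure states and stabiliser operations on many copies.

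\begin{result}\label{res:conjugation}
    A pure non-stabiliser state $|\psi\rangle\in(\mathbb{C}^d)^{\otimes n}$ has $R(\psi\to\psi^\ast)=1$ if $\psi\cong\psi^\ast$, and $R(\psi\to\psi^\ast)<1$ otherwise. The second case holds for almost every state, for all $n\geq 1$ and $d\geq2$.
\end{result}

One non-Clifford single-qubit gate is enough to prepare such a state. An example is the qubit with Bloch vector $(2,3,6)/7$.

Our results have three limitations. They concern pure inputs and targets only. They do not determine a rate that lies below the nullity bound. Finally, the constant $C$ is large, and our bound on it deteriorates when, for instance, two primes approach each other. We leave open whether the gap in Result~\ref{res:reversible} is uniform over all inequivalent pairs of single-qubit states.

\begin{table}[t]
    \def\arraystretch{1.4}
    \centering
    \resizebox{\linewidth}{!}{
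    \begin{tabular}{|c|c|c|c|c|}
        \hline
        Work & Dim.\ $d$ & Resources & Conversions & Conclusion \\ \hline\hline
        \cite{BCHK20} & $d=2$ & $|T\rangle$ and $|CCZ\rangle$ & Exact & Irreversible \\ \hline
        \cite{WWS20} & $d=3$ & Strange and Norrell states & Approximate & Irreversible \\ \hline
        \cite{CC26} & $d=2$ & $T$ and controlled-Clifford gates & Approximate & Irreversible \\ \hline
        Theorem~\ref{thr:rates} & $d\geq2$ & All pure non-stabiliser states & Approximate & All reversible pairs classified \\ \hline
    \end{tabular}}
    \caption{Results on the reversibility of magic conversion under stabiliser operations.}
    \label{tab:results}
\end{table}

\section{Preliminaries}\label{sec:prelim}

Fix an integer $d\geq2$ and let $\omega\triangleq\e^{2\pi\mathrm{i}/d}$. All modules are finite $\mathbb{Z}_d$-modules. We write $\psi$ for $|\psi\rangle\langle\psi|$, and $\vect$ for the linear map with $\vect(|a\rangle\langle b|)=|a\rangle|b^\ast\rangle$. Shannon entropy $H$ and relative entropy $\KL$ use natural logarithms, and a random variable inside $\KL$ stands for its law.

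\subsection{Weyl systems}

For composite $d$, a stabiliser code may encode systems of dimension other than $d$. The next definition gives a class of systems that is closed under passing to codes.

\begin{definition}[Weyl system]
    A Weyl system consists of a Hilbert space $\Hs$ of finite dimension $D$, a module $\sV$ of size $D^2$, and unitaries $\W_\bx$, $\bx\in\sV$, such that $\W_{\mathbf 0}=\mathbf{I}$, $\W_\bx\W_\by\propto\W_{\bx+\by}$, and $\Tr\W_\bx=0$ for $\bx\neq\mathbf0$. A \emph{Clifford isomorphism} between Weyl systems is a unitary that conjugates each Weyl operator to a multiple of a Weyl operator.
\end{definition}

The basic example is $n$ qudits, with $\sV=\mathbb{Z}_d^{2n}$. The Weyl operators form an orthogonal operator basis, and $\W_\bx\W_\by=\omega^{[\bx,\by]}\W_\by\W_\bx$ for a non-degenerate alternating bilinear form $[\cdot,\cdot]$. Tensor products of Weyl systems are Weyl systems. So is the conjugate system $\Hs^\ast$, which has the same module, the operators $\W_\bx^\ast$, and the opposite form.

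Let $\sX^\perp$ be the complement of a submodule $\sX$ with respect to the form. Then $\sX$ is \emph{isotropic} if $\sX\subseteq\sX^\perp$ and \emph{Lagrangian} if $\sX=\sX^\perp$. A \emph{code} of an isotropic submodule $\sX$ is a joint eigenspace of $\{\W_\bx\}_{\bx\in\sX}$. A \emph{stabiliser state} is a unit vector in a code of a Lagrangian submodule. We use the following standard properties; see~\cite{Ghe14,Mak26} for codes in composite dimension.

\begin{fact}\label{fact:weyl}
    The following hold for Weyl systems.
    \begin{enumerate}[label=\alph*.]
        \item $|\sX||\sX^\perp|=|\sV|$, $(\sX^\perp)^\perp=\sX$, and $(\sX+\sY)^\perp=\sX^\perp\cap\sY^\perp$.
        \item An isotropic submodule $\sX$ has $|\sX|$ codes, each of dimension $D/|\sX|$. The projector onto a code is $|\sX|^{-1}\sum_{\bx\in\sX}\alpha_\bx\W_\bx$ with $|\alpha_\bx|=1$. Each code is a Weyl system with module $\sX^\perp/\sX$.
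        \item If $\sV$ is a sum of pairwise orthogonal submodules, then the sum is direct and $\Hs$ is a tensor product of Weyl systems with these modules. This applies to $\sA$ and $\sA^\perp$ whenever $\sA\cap\sA^\perp=\{\mathbf0\}$.
        \item Every form-preserving isomorphism between the modules of two Weyl systems is induced by a Clifford isomorphism, which is unique up to a Weyl operator and a phase.
        \item The projection of a stabiliser state onto a code is a multiple, possibly zero, of a stabiliser state. That state is also a stabiliser state of the code.
    \end{enumerate}
\end{fact}

Item c holds because the operators indexed by each summand span a matrix algebra with trivial centre. Item d is the finite Stone--von Neumann theorem. For item e, note that $(\sL\cap\sX^\perp)+\sX$ is Lagrangian when $\sL$ is Lagrangian and $\sX$ is isotropic.

\subsection{Bell sampling, cores, and nullity}

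For a pure state $|\psi\rangle$ of a Weyl system of dimension $D$, let
\begin{align*}
    f_\psi(\bx)\triangleq|\langle\psi|\W_\bx|\psi\rangle|\qquad\text{and}\qquad p_\psi(\bx)\triangleq f_\psi(\bx)^2/D.
\end{align*}
Measuring $|\psi\rangle|\psi^\ast\rangle$ in the Bell basis $|\W_\bx\rangle\triangleq\vect(\W_\bx)/\sqrt D$ returns $\bx$ with probability $p_\psi(\bx)$~\cite{Mon17,ADIS25}. We use Bell sampling only in the analysis, so access to $|\psi^\ast\rangle$ is not an issue. The distribution $p_\psi$ is its own Fourier transform up to normalisation.

\begin{lemma}[\cite{GNW21,ADIS25}]\label{lem:selfdual}
    For all $\bz\in\sV$, $\sum_{\bx\in\sV}p_\psi(\bx)\,\omega^{[\bz,\bx]}=f_\psi(\bz)^2$.
\end{lemma}
\begin{proof}
    We have $f_\psi(\bz)^2=\Tr[\psi\W_\bz\psi\W_\bz^\dagger]$. Expand the second $\psi$ as $D^{-1}\sum_\bx\Tr[\W_\bx^\dagger\psi]\W_\bx$ and use $\W_\bz\W_\bx\W_\bz^\dagger=\omega^{[\bz,\bx]}\W_\bx$.
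\end{proof}

The set $\Weyl(\psi)=\{\bx:f_\psi(\bx)=1\}$ is an isotropic submodule, because it indexes the Weyl operators that have $|\psi\rangle$ as an eigenvector.

\begin{definition}[Core and nullity]
    A state is \emph{reduced} if $\Weyl(\psi)=\{\mathbf0\}$. The \emph{core} of $|\psi\rangle$ is $|\psi\rangle$ viewed as a state of the code of $\Weyl(\psi)$ that contains it. The \emph{nullity} $\nu(\psi)$ is the base-$d$ logarithm of the dimension of this code. We write $\psi\cong\phi$, and call the states \emph{equivalent}, if a Clifford isomorphism maps the core of $|\psi\rangle$ to the core of $|\phi\rangle$.
\end{definition}

Cores are reduced. Since $f_{\psi\otimes\phi}(\bx,\by)=f_\psi(\bx)f_\phi(\by)$, the core of a tensor product is the tensor product of the cores, and $\nu$ is additive. It vanishes exactly on stabiliser states.

\begin{lemma}\label{lem:generate}
    If $|\psi\rangle$ is reduced, then the support of $f_\psi$ generates $\sV$.
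\end{lemma}
\begin{proof}
    If $\bz$ is orthogonal to the support, then $f_\psi(\bz)=1$ by Lemma~\ref{lem:selfdual}, so $\bz=\mathbf0$.
\end{proof}

\subsection{Stabiliser operations}

\begin{definition}[Stabiliser operation]
    A map $\Lambda(\rho)=\sum_k\mathcal{A}_k\rho\mathcal{A}_k^\dagger$ from $\Hs_\rin$ to $\Hs_\rout$ is a stabiliser operation if $\sum_k\mathcal{A}_k^\dagger\mathcal{A}_k\leq\mathbf I$ and each $\vect(\mathcal{A}_k)$ is a multiple of a stabiliser state of $\Hs_\rout\otimes\Hs_\rin^\ast$. Its \emph{fidelity} for converting $\rho$ into $|\Phi\rangle$ is $\langle\Phi|\Lambda(\rho)|\Phi\rangle$.
\end{definition}

Tensor products of stabiliser operations are stabiliser operations. A \emph{stabiliser protocol} is a procedure built from stabiliser ancillas, Clifford gates, Pauli measurements, discarding, randomness and classical control. Every protocol is a stabiliser operation. To see this, run it on half of a maximally entangled state, and treat discarding as measuring and forgetting. By Fact~\ref{fact:weyl}e, each branch ends in a stabiliser state. Our impossibility results hold for all stabiliser operations, and our constructions use only protocols.

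\begin{lemma}\label{lem:kraus}
    Let $\vect(\mathcal A)\neq0$ be a multiple of a stabiliser state with Lagrangian submodule $\sL\subseteq\sV_\rout\oplus\sV_\rin$. Put $\sL_\rin\triangleq\sL\cap\sV_\rin$ and $\sL_\rout\triangleq\sL\cap\sV_\rout$. Then $\mathcal A$ is a positive multiple of a partial isometry $\K$ from a code of $\sL_\rin$ onto a code of $\sL_\rout$. In particular,
    \begin{align}\label{eq:rank}
        \rank\K=D_\rin/|\sL_\rin|=D_\rout/|\sL_\rout|.
    \end{align}
\end{lemma}
\begin{proof}
    Tracing out $\Hs_\rin^\ast$ from the projector in Fact~\ref{fact:weyl}b leaves only the terms indexed by $\sL_\rout$. Thus $\mathcal A\mathcal A^\dagger$ is proportional to the projector onto a code of $\sL_\rout$. The argument for $\mathcal A^\dagger\mathcal A$ is the same.
\end{proof}

\begin{lemma}\label{lem:teleport}
    If $|\psi\rangle$ and $|\phi\rangle$ are qudit states with $\psi\cong\phi$, then a stabiliser protocol converts $|\psi\rangle$ into $|\phi\rangle$ exactly.
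\end{lemma}
\begin{proof}
    We use gate teleportation~\cite{GC99}. Let $\sX=\Weyl(\psi)$ and $\sY=\Weyl(\phi)$, and let $\K$ be the Clifford isomorphism between the two codes, extended by zero. For each $\bx\in\sX^\perp$ there are $|\sY|$ elements $\by\in\sY^\perp$ with $\K\W_\bx\propto\W_\by\K$. So $\vect(\K)$ is an eigenvector of $|\sX^\perp||\sY|=D_\rin D_\rout$ Weyl operators, and is a multiple of a stabiliser state. Prepare this state and measure its input half together with $|\psi\rangle$ in the Bell basis. The remaining system is proportional to $\K\W_\bx|\psi\rangle$ for a known $\bx$. This vector vanishes unless $\bx\in\sX^\perp$. In that case it is proportional to $\W_\by|\phi\rangle$ for a known $\by$, and we undo $\W_\by$.
\end{proof}

\section{Unique Factorisation of Magic States}

\begin{definition}[Factors and primes]
    Let $|\psi\rangle$ be reduced. A submodule $\sA\subseteq\sV$ is a \emph{factor} of $|\psi\rangle$ if $\sV=\sA\oplus\sA^\perp$ and $|\psi\rangle$ is a product state in the corresponding tensor decomposition. The state is \emph{prime} if $\sV\neq\{\mathbf0\}$ and its only factors are $\{\mathbf0\}$ and $\sV$.
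\end{definition}

Any two factorisations of a reduced state have a common refinement.

\begin{lemma}\label{lem:refine}
    Let $\sA$ and $\sB$ be factors of a reduced state $|\psi\rangle$. Then
    \begin{align*}
        \sV=(\sA\cap\sB)\oplus(\sA\cap\sB^\perp)\oplus(\sA^\perp\cap\sB)\oplus(\sA^\perp\cap\sB^\perp),
    \end{align*}
    and each of the four summands is a factor.
\end{lemma}
\begin{proof}
    Let $\sU$ be the sum of the four intersections. Suppose that some $\bx\notin\sU$ has $f_\psi(\bx)>0$, and choose one with $f_\psi(\bx)$ as large as possible. Since $\bx$ lies in none of the intersections, one of the decompositions $\sA\oplus\sA^\perp$ and $\sB\oplus\sB^\perp$ splits it as $\bx_1+\bx_2$ with both parts non-zero. Then $f_\psi(\bx)=f_\psi(\bx_1)f_\psi(\bx_2)$. Both terms on the right are below $1$, so both exceed $f_\psi(\bx)$. By maximality $\bx_1,\bx_2\in\sU$, a contradiction. Thus $\sU$ contains the support of $f_\psi$, and $\sU=\sV$ by Lemma~\ref{lem:generate}.

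    The four summands are pairwise orthogonal, so they define four subsystems. The state is a product across both cuts $12|34$ and $13|24$. Hence it is a product of four states.
\end{proof}

\begin{theorem}\label{thr:factorisation}
    Every reduced state is Clifford isomorphic to a tensor product $\bigotimes_i|\pi_i\rangle$ of primes. If $\sV_i$ is the module of $|\pi_i\rangle$, then every factor of this product is a sum of some of the $\sV_i$. In particular, the primes are unique up to order and Clifford isomorphism.
\end{theorem}
\begin{proof}
    Existence follows by induction on the dimension. Let $\sA$ be a factor. Lemma~\ref{lem:refine}, applied to $\sV_i$ and $\sA$, shows that $\sV_i=(\sV_i\cap\sA)\oplus(\sV_i\cap\sA^\perp)$ and that $|\pi_i\rangle$ is a product in this decomposition. As $|\pi_i\rangle$ is prime, $\sV_i$ lies in $\sA$ or in $\sA^\perp$. So $\sA$ is the sum of the $\sV_i$ that it contains. The $\sV_i$ are therefore the minimal non-zero factors, and these are determined by the state.
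\end{proof}

We define $m_\pi(\psi)$ as the number of primes equivalent to $\pi$ in the core of $|\psi\rangle$. It is additive under tensor products, and $\nu(\psi)=\sum_\pi m_\pi(\psi)\nu(\pi)$. Two states are equivalent if and only if all their multiplicities agree.

\begin{remark}
    A reduced state of dimension greater than $1$ is prime if $f_\psi$ takes only one value other than $0$ and $1$. Indeed, a non-trivial factorisation would also produce the square of that value. This applies to $|T\rangle$, with value $1/\sqrt2$, and to $|CS\rangle$ and $|CCZ\rangle$, with value $1/2$.
\end{remark}

\section{Bell Samples of a Product of Primes}\label{sec:bell}

In this section and the next, $\PP$ is a fixed non-empty finite set of pairwise inequivalent primes. \emph{All constants, including those in $O(\cdot)$, depend only on $d$ and $\PP$.} Let $v$ be the largest size of the module of a member of $\PP$, and let
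\begin{align*}
    \theta\triangleq\max\{f_\pi(\bx):\pi\in\PP,\ \bx\neq\mathbf0\}<1,\qquad\beta\triangleq\tfrac12\min\{f_\pi(\bx)^2:\pi\in\PP,\ f_\pi(\bx)>0\}.
\end{align*}
Fix an integer $k\geq 1$ such that $dv\theta^k\leq\beta^2/8$.

A \emph{$\PP$-product} is a state $|\Psi\rangle=\bigotimes_i|\pi_i\rangle$ with all $\pi_i\in\PP$. We call the indices $i$ \emph{sites}, and write $\sV_T\triangleq\bigoplus_{i\in T}\sV_i$ for a set $T$ of sites. The weight $\wt(\bx)$ is the number of sites at which $\bx$ is non-zero. By definition,
\begin{align}\label{eq:decay}
    f_\Psi(\bx)\leq\theta^{\wt(\bx)}.
\end{align}

\begin{lemma}\label{lem:codes}
    There is a constant $c>0$ such that $\langle\Psi|\Pi|\Psi\rangle\leq|\sX|^{-c}$ for every $\PP$-product $|\Psi\rangle$ and every projector $\Pi$ onto a code of an isotropic submodule $\sX$.
\end{lemma}
\begin{proof}
    By Fact~\ref{fact:weyl}b and \eqref{eq:decay}, $\langle\Psi|\Pi|\Psi\rangle\leq\mathbb{E}[\theta^{\wt(\bx)}]$ for $\bx$ uniform in $\sX$. Reveal $\bx$ one site at a time. Given the earlier sites, the value at site $i$ is uniform on a coset of a fixed submodule $\sX_i\subseteq\sV_i$, and $\prod_i|\sX_i|=|\sX|$. So at least $\log_v|\sX|$ of the $\sX_i$ are non-zero. At each such site the value is non-zero with conditional probability at least $1/2$. Hence $\mathbb{E}[\theta^{\wt(\bx)}]\leq\big(\frac{1+\theta}{2}\big)^{\log_v|\sX|}$.
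\end{proof}

By Lemma~\ref{lem:selfdual} and \eqref{eq:decay}, only characters of bounded weight can be noticeably biased under $p_\Psi$. The next lemma says that the same holds, modulo a small submodule, for any distribution that is close to $p_\Psi$ in relative entropy.

\begin{lemma}\label{lem:chang}
    Let $|\Psi\rangle$ be a $\PP$-product with module $\sV$, and let $\bX\in\sV$ be a random variable with $\KL(\bX\|p_\Psi)\leq K$. Call $\bx\in\sV$ \emph{biased} if $|\mathbb{E}[\omega^{[\bx,\bX]}]|\geq\beta$. There is a submodule $\sF\subseteq\sV$ of size $\e^{O(K)}$ such that every biased element is the sum of an element of $\sF$ and an element of weight less than $k$.
\end{lemma}
\begin{proof}
    We greedily choose biased elements $\bx_1,\dots,\bx_t$ and pairwise disjoint sets of sites $I_1,\dots,I_k$. Write $\sU\triangleq\langle\bx_1,\dots,\bx_t\rangle$ and $B\triangleq\bigcup_sI_s$. We maintain the following for every $s$:
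    \begin{enumerate}[label=(\roman*)]
        \item $|I_s|\leq dt$;
        \item every element of $\sU$ that vanishes on $I_s$ is supported in $B$;
        \item for each $l\leq t$, no element of $\bx_l+\langle\bx_1,\dots,\bx_{l-1}\rangle$ vanishes on $I_s$.
    \end{enumerate}
    These hold at the start, when $t=0$ and all sets are empty.

    \emph{The greedy step.} Suppose that there is a biased $\bx$ such that every element of $\bx+\sU$ is non-zero on at least $k$ sites outside $B$. For $a=1,\dots,d-1$ in turn, and for each $s=1,\dots,k$, do the following. If some $\bz\in a\bx+\sU$ vanishes on the current $I_s$ and is non-zero at a site outside the current $B$, then add one such site to $I_s$, and hence to $B$.

    After such an addition, no $\bz'\in a\bx+\sU$ vanishes on $I_s$. Otherwise $\bz-\bz'\in\sU$ would vanish on the previous $I_s$. By (ii) it would then vanish at the new site, where $\bz$ is non-zero and $\bz'$ is zero. So, whether or not a site was added, (ii) now holds for the coset $a\bx+\sU$ and the index $s$. Properties (ii) and (iii) are preserved when the sets grow.

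    When the pair $(a,s)=(1,s)$ is treated, fewer than $k$ sites have been added in this step. Every element of $\bx+\sU$ is therefore still non-zero somewhere outside $B$, so afterwards none of them vanishes on $I_s$. We can thus set $\bx_{t+1}\triangleq\bx$, and (i)--(iii) hold for $t+1$.

    \emph{The number of steps.} Let $\lambda\triangleq\beta/2$. Choose phases $\alpha_l$ with $\alpha_l\mathbb{E}[\omega^{[\bx_l,\bX]}]\geq\beta$, and consider the Riesz product
    \begin{align*}
        G(\bz)\triangleq\prod_{l=1}^t\left(1+\lambda\operatorname{Re}\big(\alpha_l\omega^{[\bx_l,\bz]}\big)\right)>0.
    \end{align*}
    We have $\ln(1+u)\geq u-u^2$ for $|u|\leq1/2$. Together with the variational formula for relative entropy, this gives
    \begin{align}\label{eq:variational}
        \frac{t\beta^2}{4}=t(\lambda\beta-\lambda^2)\leq\mathbb{E}[\ln G(\bX)]\leq K+\ln\sum_{\bz\in\sV}p_\Psi(\bz)G(\bz).
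    \end{align}
    For $\epsilon\in\{-1,0,1\}^t$, let $\bx_\epsilon\triangleq\sum_l\epsilon_l\bx_l$ and let $|\epsilon|$ be the number of non-zero entries. Expanding the product,
    \begin{align*}
        \sum_{\bz\in\sV}p_\Psi(\bz)G(\bz)&\leq\sum_\epsilon(\lambda/2)^{|\epsilon|}\theta^{\wt(\bx_\epsilon)}\tag{by Lemma~\ref{lem:selfdual} and \eqref{eq:decay}}\\
        &\leq\sum_\epsilon(\lambda/2)^{|\epsilon|}\prod_{s=1}^k\theta^{\wt(\bx_\epsilon|_{I_s})}\tag{the $I_s$ are disjoint}\\
        &\leq\frac1k\sum_{s=1}^k\sum_{\mathbf u\in\sV_{I_s}}\theta^{k\wt(\mathbf u)}g_s(\mathbf u),\tag{AM--GM inequality}
    \end{align*}
    where $g_s(\mathbf u)$ is the sum of $(\lambda/2)^{|\epsilon|}$ over all $\epsilon$ with $\bx_\epsilon|_{I_s}=\mathbf u$. The numbers $g_s(\mathbf u)$ are the Fourier coefficients of the non-negative function $\bz\mapsto\prod_l(1+\lambda\operatorname{Re}\omega^{[\bx_l,\bz]})$ on $\sV_{I_s}$. Hence $g_s(\mathbf u)\leq g_s(\mathbf0)$. Applying (iii) to the last non-zero entry of $\epsilon$ shows that $\bx_\epsilon|_{I_s}=\mathbf0$ only for $\epsilon=0$. So $g_s(\mathbf0)=1$, and by (i),
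    \begin{align*}
        \sum_{\bz\in\sV}p_\Psi(\bz)G(\bz)\leq(1+v\theta^k)^{dt}\leq\e^{t\beta^2/8}.
    \end{align*}
    Comparing with \eqref{eq:variational}, we get $t\leq8K/\beta^2$.

    The process therefore stops. At that point every biased element differs from an element of $\sF\triangleq\sU+\sV_B$ on fewer than $k$ sites, and $|\sF|\leq d^tv^{kdt}=\e^{O(K)}$.
\end{proof}

\section{Conservation of Prime Factors}

\begin{theorem}\label{thr:main}
    There is a constant $C=C(d,\PP)>0$ such that the following holds. Let $|\Psi\rangle$ and $|\Phi\rangle$ be pure states whose prime factors lie in $\PP$, up to equivalence. If $\Lambda$ is a stabiliser operation with $F\triangleq\langle\Phi|\Lambda(\Psi)|\Phi\rangle>0$, then
    \begin{align*}
        \sum_{\pi\in\PP}|m_\pi(\Psi)-m_\pi(\Phi)|\leq C\left(\max\{\nu(\Psi)-\nu(\Phi),0\}+\ln\frac1F\right).
    \end{align*}
\end{theorem}

We first pass to the cores. Restrict each Kraus operator of $\Lambda$ to the code of $\Weyl(\Psi)$ containing $|\Psi\rangle$, and project its output onto the code of $\Weyl(\Phi)$ containing $|\Phi\rangle$. By Fact~\ref{fact:weyl}e this gives a stabiliser operation between the two codes, and its fidelity is still $F$. By Theorem~\ref{thr:factorisation}, we may thus assume that $|\Psi\rangle=\bigotimes_i|\pi_i\rangle$ and $|\Phi\rangle=\bigotimes_j|\pi_j\rangle$ are $\PP$-products. The letter $i$ always denotes an input site and $j$ an output site.

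For the rest of the section, let
\begin{align*}
    \Delta\triangleq\max\{\nu(\Psi)-\nu(\Phi),0\}+\ln\frac2F\qquad\text{and}\qquad|\Theta\rangle\triangleq|\Phi\rangle|\Psi^\ast\rangle.
\end{align*}
The state $|\Theta\rangle$ is a product over all sites of $\Hs_\rout\otimes\Hs_\rin^\ast$, whose module is $\sV\triangleq\sV_\rout\oplus\sV_\rin$. For any operator $\K$ we have $|\langle\vect(\K)|\Theta\rangle|=|\langle\Phi|\K|\Psi\rangle|$.

\subsection{A branch with few measurements}

\begin{lemma}\label{lem:branch}
    There are a Lagrangian submodule $\sL\subseteq\sV$ and a partial isometry $\K$ as in Lemma~\ref{lem:kraus} such that
    \begin{align*}
        |\sL_\rin|\leq\e^{O(\Delta)},\qquad|\sL_\rout|\leq\e^{O(\Delta)},\qquad|\langle\Phi|\K|\Psi\rangle|\geq\e^{-O(\Delta)}.
    \end{align*}
\end{lemma}
\begin{proof}
    Write the non-zero Kraus operators as $\sqrt{q_l}\,\K_l$, with $\K_l$ as in Lemma~\ref{lem:kraus}. Put
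    \begin{align*}
        a_l\triangleq\|\K_l|\Psi\rangle\|^2,\qquad b_l\triangleq\frac{\rank\K_l}{D_\rin},\qquad F_l\triangleq|\langle\Phi|\K_l|\Psi\rangle|^2.
    \end{align*}
    Evaluating $\sum_lq_l\K_l^\dagger\K_l\leq\mathbf I$ on $\Psi$ and on the maximally mixed state gives $\sum_lq_l(a_l+b_l)\leq2$. Since $\sum_lq_lF_l=F$, some $l$ satisfies $F_l\geq\frac F2(a_l+b_l)$. Let $\K\triangleq\K_l$ and let $\sL$ be its Lagrangian submodule. Note that $F_l>0$, so $a_l>0$. By Cauchy--Schwarz and Lemma~\ref{lem:codes},
    \begin{align*}
        \frac F2a_l\leq F_l\leq a_l\langle\Phi|\K\K^\dagger|\Phi\rangle\leq a_l|\sL_\rout|^{-c}.
    \end{align*}
    Hence $|\sL_\rout|\leq(2/F)^{1/c}$. By \eqref{eq:rank}, $|\sL_\rin|=d^{\nu(\Psi)-\nu(\Phi)}|\sL_\rout|\leq\e^{O(\Delta)}$. Finally, $F_l\geq Fb_l/2=F/(2|\sL_\rin|)$.
\end{proof}

We fix this $\sL$ and $\K$ from now on.

\subsection{Locality from Bell sampling}

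\begin{lemma}\label{lem:local}
    Let $w\triangleq kv$. There are a submodule $\sL'\supseteq\sL$ with $|\sL'/\sL|\leq\e^{O(\Delta)}$, and a set $J$ containing all but $O(\Delta)$ output sites, with the following property. For each $j\in J$ there is a set $T_j$ of at most $w$ input sites such that $\sV_j\subseteq\sL'+\sV_{T_j}$.
\end{lemma}
\begin{proof}
    Write elements of $\sV$ as $\by+\bx$ with $\by\in\sV_\rout$ and $\bx\in\sV_\rin$. We have $\|\vect(\K)\|^2=\rank\K\leq\sqrt{D_\rin D_\rout}$ and $|\sL|=D_\rin D_\rout$. So Fact~\ref{fact:weyl}b gives
    \begin{align}\label{eq:bell_overlap}
        \e^{-O(\Delta)}\leq|\langle\vect(\K)|\Theta\rangle|^2\leq\frac{\rank\K}{|\sL|}\sum_{\by+\bx\in\sL}f_\Phi(\by)f_\Psi(\bx)\leq\sum_{\by+\bx\in\sL}\sqrt{p_\Phi(\by)p_\Psi(\bx)}.
    \end{align}

    Since $(\sL+\sV_\rin)^\perp=\sL_\rout$, the submodule $\sL+\sV_\rin$ has index $|\sL_\rout|$ in $\sV$. Hence there is a submodule $\sE$ with at most $\log_2|\sL_\rout|$ generators such that
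    \begin{align}\label{eq:span}
        \sV=\sL+\sV_\rin+\sE.
    \end{align}
    Its size is $\e^{O(\Delta)}$. Split the last sum in \eqref{eq:bell_overlap} among the $|\sE|$ cosets of $\sE^\perp$. For one coset, whose intersection with $\sL$ we call $A$,
    \begin{align*}
        Z\triangleq\sum_{\by+\bx\in A}\sqrt{p_\Phi(\by)p_\Psi(\bx)}\geq\e^{-O(\Delta)}.
    \end{align*}
    Draw $\bY+\bX\in A$ with probability $\sqrt{p_\Phi(\by)p_\Psi(\bx)}/Z$. Then $-\mathbb{E}[\ln(p_\Phi(\bY)p_\Psi(\bX))]=2H(\bX,\bY)-2\ln Z$. Moreover, $\bY$ determines $\bX$ modulo $\sL_\rin$, and $\bX$ determines $\bY$ modulo $\sL_\rout$. Therefore
    \begin{align*}
        \KL(\bX\|p_\Psi)+\KL(\bY\|p_\Phi)&=H(\bX|\bY)+H(\bY|\bX)-2\ln Z\\
        &\leq\ln|\sL_\rin|+\ln|\sL_\rout|-2\ln Z\leq O(\Delta).
    \end{align*}

    Let $J$ be the set of output sites $j$ for which the law of $\bY_j$ is within $\ell_1$-distance $\beta$ of $p_{\pi_j}$. As $p_\Phi$ is a product distribution, $\sum_j\KL(\bY_j\|p_{\pi_j})\leq\KL(\bY\|p_\Phi)$. By Pinsker's inequality, $J$ misses only $O(\Delta)$ sites. Let $\sF\subseteq\sV_\rin$ be the submodule that Lemma~\ref{lem:chang} gives for $\bX$, and put $\sL'\triangleq\sL+\sE+\sF$. Then $|\sL'/\sL|\leq|\sE||\sF|\leq\e^{O(\Delta)}$.

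    Take $j\in J$ and $\by\in\sV_j$ with $f_{\pi_j}(\by)>0$. By Lemma~\ref{lem:selfdual},
    \begin{align*}
        \big|\mathbb{E}[\omega^{[\by,\bY+\bX]}]\big|=\big|\mathbb{E}[\omega^{[\by,\bY_j]}]\big|\geq f_{\pi_j}(\by)^2-\beta\geq\beta.
    \end{align*}
    Using \eqref{eq:span}, write $\by=\mathbf l+\bx+\mathbf e$ with $\mathbf l\in\sL$, $\bx\in\sV_\rin$ and $\mathbf e\in\sE$. On the set $A$, the function $[\mathbf l,\cdot]$ vanishes and $[\mathbf e,\cdot]$ is constant. So $|\mathbb{E}[\omega^{[\bx,\bX]}]|\geq\beta$, and $\bx$ is biased. It follows that $\by$ is the sum of an element of $\sL'$ and an element of $\sV_\rin$ of weight less than $k$.

    Let $T_j$ be the union of the supports of these low-weight elements, over the at most $v$ choices of $\by$. Such $\by$ generate $\sV_j$ by Lemma~\ref{lem:generate}, which proves the claim.
\end{proof}

\subsection{Matching output factors to input factors}

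The sets $T_j$ may overlap heavily, so we allow a small set $B$ of input sites to be ignored. Define
\begin{align*}
    \sL_B\triangleq\sL'+\sV_B\qquad\text{and}\qquad h_B\triangleq|\sL_B/\sL|\leq\e^{O(\Delta+|B|)}.
\end{align*}
For any submodule $\sU\subseteq\sV$, the quotient $(\sL_B\cap\sU)/(\sL\cap\sU)$ embeds in $\sL_B/\sL$. Hence
\begin{align}\label{eq:index}
    |\sL_B\cap\sU|\leq h_B|\sL\cap\sU|.
\end{align}

\begin{definition}[Matched site]
    An output site $j$ is \emph{$B$-matched} if there is an input site $i$ with $\pi_i=\pi_j$ and $\sV_j\subseteq\sL_B+\sV_i$.
\end{definition}

A site that is $B$-matched remains so when $B$ grows.

\begin{lemma}\label{lem:disjoint}
    Let $U\subseteq J$ consist of sites that are not $B$-matched. If the sets $T_j\setminus B$, $j\in U$, are pairwise disjoint, then $|U|=O(\Delta+|B|)$.
\end{lemma}
\begin{proof}
    For $j\in U$, let $\sA_j\triangleq\sL_B\cap(\sV_j\oplus\sV_{T_j\setminus B})$. By Lemma~\ref{lem:local}, the projection of $\sA_j$ to $\sV_j$ is surjective. Different $\sA_j$ are supported on disjoint sets of sites, so they are independent and mutually orthogonal. We cover $U$ by three sets and bound each one.

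    Let $U_1$ contain the $j$ with $\sA_j\cap\sV_\rin\neq\{\mathbf0\}$. By \eqref{eq:index},
    \begin{align*}
        2^{|U_1|}\leq|\sL_B\cap\sV_\rin|\leq h_B|\sL_\rin|.
    \end{align*}

    Let $U_2$ contain the $j$ for which $\sA_j$ is not isotropic. For each of them pick $\mathbf a_j,\mathbf a_j'\in\sA_j$ with $[\mathbf a_j,\mathbf a_j']\neq0$. Pairing with the $\mathbf a_j'$ shows that the $2^{|U_2|}$ subset sums of the $\mathbf a_j$ are distinct modulo $\sL_B^\perp$. We have $\sL_B^\perp\subseteq\sL\subseteq\sL_B$, and both inclusions have index $h_B$. Hence $2^{|U_2|}\leq h_B^2$.

    Let $U_3\triangleq U\setminus(U_1\cup U_2)$ and take $j\in U_3$. Then $\sA_j=\{\by+\sigma_j(\by):\by\in\sV_j\}$ for a homomorphism $\sigma_j:\sV_j\to\sV_{T_j\setminus B}$. Since $\sA_j$ is isotropic and $\Hs_\rin^\ast$ carries the opposite form, $\sigma_j$ is form-preserving as a map into the module of $\Hs_\rin$. By Fact~\ref{fact:weyl}c and d, its image defines a subsystem of the input, which we can identify with the system at site $j$ so that $\W_{\sigma_j(\by)}\propto\W_\by\otimes\mathbf I$. Let $D_j$ be the dimension of this subsystem, and let $\rho_j$ be the marginal of $\Psi$ on it.

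    The codes of $\sA_j$ are the joint eigenspaces of the operators $\W_\by\otimes\W_\by^\ast$. Their projectors are thus $\Pi_j=|\W_\bz\rangle\langle\W_\bz|\otimes\mathbf I$ for $\bz\in\sV_j$, and
    \begin{align}\label{eq:local_overlap}
        D_j\langle\Theta|\Pi_j|\Theta\rangle=\langle\pi_j|\W_\bz\rho_j\W_\bz^\dagger|\pi_j\rangle\leq1.
    \end{align}
    Suppose that equality holds. Then $\sigma_j(\sV_j)$ is a factor of $|\Psi\rangle$, and it carries a prime equivalent to $\pi_j$. By Theorem~\ref{thr:factorisation}, $\sigma_j(\sV_j)=\sV_i$ for an input site $i$ with $\pi_i=\pi_j$. This makes $j$ a $B$-matched site, a contradiction.

    The left-hand side of \eqref{eq:local_overlap} is determined by at most $w+1$ members of $\PP$ and a code on the corresponding sites. It therefore ranges over a finite set that depends only on $d$ and $\PP$. So there is a constant $\kappa\in(0,1)$ such that
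    \begin{align}\label{eq:kappa}
        \langle\Theta|\Pi_j|\Theta\rangle\leq\kappa/D_j\qquad\text{for all $j\in U_3$ and all codes of $\sA_j$.}
    \end{align}

    Now let $\sA\triangleq\bigoplus_{j\in U_3}\sA_j$, an isotropic submodule of $\sL_B$. The vector $\vect(\K)$ lies in one code of $\sA\cap\sL$. By \eqref{eq:index}, this code is a direct sum of $|\sA|/|\sA\cap\sL|\leq h_B$ codes of $\sA$. Let $\Pi=\prod_{j\in U_3}\Pi_j$ be the projector onto one of them, and write $\Pi|\Theta\rangle=\vect(\mathcal M)$.

    The $\Pi_j$ act on disjoint sites of the product state $|\Theta\rangle$, so \eqref{eq:kappa} gives $\|\mathcal M\|_2^2\leq\prod_{j\in U_3}(\kappa/D_j)$. The output sites outside $U_3$ are untouched by $\Pi$, so $\rank\mathcal M\leq\prod_{j\in U_3}D_j$. Since $\K$ has operator norm $1$,
    \begin{align*}
        |\langle\vect(\K)|\Pi|\Theta\rangle|=|\Tr[\K^\dagger\mathcal M]|\leq\|\mathcal M\|_1\leq\sqrt{\rank\mathcal M}\,\|\mathcal M\|_2\leq\kappa^{|U_3|/2}.
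    \end{align*}
    Summing over the at most $h_B$ codes and using Lemma~\ref{lem:branch}, we obtain $\e^{-O(\Delta)}\leq h_B\kappa^{|U_3|/2}$.

    Each of $U_1$, $U_2$ and $U_3$ therefore has size $O(\Delta+|B|)$.
\end{proof}

We can now finish the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{thr:main}]
    We build sets of input sites $B_0\subseteq B_1\subseteq\dots\subseteq B_w$, starting from $B_0=\emptyset$. Given $B_s$, take a maximal set $U\subseteq J$ of sites that are not $B_s$-matched and whose sets $T_j\setminus B_s$ are pairwise disjoint. Put $B_{s+1}\triangleq B_s\cup\bigcup_{j\in U}T_j$. By Lemma~\ref{lem:disjoint}, $|B_{s+1}|=O(\Delta+|B_s|)$. As $w$ is a constant, $B\triangleq B_w$ has size $O(\Delta)$.

    Suppose that $j\in J$ is not $B$-matched. Then it is not $B_s$-matched for any $s$. By maximality, the set $T_j\setminus B_s$ loses an element in each round in which it is non-empty. Since $|T_j|\leq w$, we get $T_j\setminus B=\emptyset$. Empty sets are pairwise disjoint, so Lemma~\ref{lem:disjoint} applies to all such $j$ at once. Hence all but $O(\Delta)$ output sites are $B$-matched.

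    Fix $\pi\in\PP$. Let $I_\pi$ be the set of input sites that carry $\pi$, and $J_\pi$ the set of $B$-matched output sites that carry $\pi$. Then $\sV_{J_\pi}\subseteq\sL_B+\sV_{I_\pi}$. So the image of $\sV_{J_\pi}$ in $\sV/\sL_B$ has size at most $|\sV_{I_\pi}|$, and by \eqref{eq:index},
    \begin{align*}
        |\sV_{J_\pi}|\leq|\sV_{I_\pi}|\,|\sL_B\cap\sV_\rout|\leq|\sV_{I_\pi}|\,h_B|\sL_\rout|\leq|\sV_{I_\pi}|\,\e^{O(\Delta)}.
    \end{align*}
    Taking logarithms and adding back the unmatched sites, $m_\pi(\Phi)-m_\pi(\Psi)\leq O(\Delta)$ for every $\pi\in\PP$. On the other hand,
    \begin{align*}
        \sum_{\pi\in\PP}\nu(\pi)\big(m_\pi(\Psi)-m_\pi(\Phi)\big)=\nu(\Psi)-\nu(\Phi)\leq\Delta,
    \end{align*}
    and every $\nu(\pi)$ is positive. So also $m_\pi(\Psi)-m_\pi(\Phi)\leq O(\Delta)$ for every $\pi$. This proves the theorem with $\ln(2/F)$ in place of $\ln(1/F)$.

    To remove the $2$, apply this bound to $\Lambda^{\otimes N}$, $|\Psi\rangle^{\otimes N}$ and $|\Phi\rangle^{\otimes N}$, for which the fidelity is $F^N$. Then divide by $N$ and let $N\to\infty$.
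\end{proof}

\section{Reversible Conversions and Catalysts}

\begin{theorem}\label{thr:rates}
    Let $|\psi\rangle$ and $|\phi\rangle$ be pure non-stabiliser states on qudits of dimension $d\geq2$, and let $r_0\triangleq\nu(\psi)/\nu(\phi)$. Then $R(\psi\to\phi)\leq r_0$, and the following are equivalent:
    \begin{enumerate}[label=\alph*.]
        \item $R(\psi\to\phi)R(\phi\to\psi)=1$;
        \item $R(\psi\to\phi)=r_0$;
        \item $m_\pi(\psi)=r_0\,m_\pi(\phi)$ for every prime $\pi$;
        \item $\psi^{\otimes a}\cong\phi^{\otimes b}$ for some integers $a,b\geq1$.
    \end{enumerate}
    If these conditions fail, then for every pure state $|\chi\rangle$ there is $\gamma>0$ with the following property. Let $N\geq1$, $L\geq0$ and $M\geq(r_0-\gamma)N$ be integers, and let $\eta$ be any state of at most $\gamma N$ qudits. Then every stabiliser operation converts $\psi^{\otimes N}\otimes\chi^{\otimes L}\otimes\eta$ into $|\phi\rangle^{\otimes M}|\chi\rangle^{\otimes L}$ with fidelity at most $\e^{-\gamma N}$.
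\end{theorem}
\begin{proof}
    Let $\PP$ represent the primes that occur in $|\psi\rangle$, $|\phi\rangle$ or $|\chi\rangle$, and let $C$ be the constant of Theorem~\ref{thr:main}. Define the continuous function
    \begin{align*}
        E(r)\triangleq\frac1C\sum_{\pi\in\PP}|m_\pi(\psi)-r\,m_\pi(\phi)|-\max\{\nu(\psi)-r\nu(\phi),0\}.
    \end{align*}
    The contribution of $|\chi\rangle^{\otimes L}$ cancels on both sides of Theorem~\ref{thr:main}. So, in the absence of $\eta$, the fidelity is at most $\e^{-NE(M/N)}$ for every $L$.

    For $r>r_0$ the second term of $E$ vanishes. The first is positive, since otherwise we would have $\nu(\psi)=r\nu(\phi)$. Taking $L=0$, this proves $R(\psi\to\phi)\leq r_0$. Likewise $R(\phi\to\psi)\leq1/r_0$, so a implies b.

    Suppose that c fails. Then $E$ is positive on all of $[r_0,\infty)$ and tends to infinity. By continuity there is $\gamma\in(0,r_0)$ such that $E(r)\geq\gamma(1+\ln d)$ for all $r\geq r_0-\gamma$. In particular $R(\psi\to\phi)\leq r_0-\gamma$, so b implies c.

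    Now let $\eta$ be a state of $q\leq\gamma N$ qudits. Feeding the maximally mixed state into a stabiliser operation in place of $\eta$ gives a stabiliser operation on the remaining inputs, by Fact~\ref{fact:weyl}e. Since $\eta\leq d^q\cdot(\mathbf I/d^q)$, the fidelity with $\eta$ is at most $d^q\e^{-NE(M/N)}\leq\e^{-\gamma N}$. This proves the last claim.

    If c holds, then $r_0=b/a$ for some positive integers $a,b$. The states $|\psi\rangle^{\otimes a}$ and $|\phi\rangle^{\otimes b}$ have the same multiplicities, which gives d. Finally, if d holds, then applying Lemma~\ref{lem:teleport} block by block gives $R(\psi\to\phi)\geq b/a$ and $R(\phi\to\psi)\geq a/b$. Together with the upper bounds, this gives a.
\end{proof}

\section{Reversible Generating Sets}

Let $|\chi_1\rangle,\dots,|\chi_s\rangle$ be pure qudit states and let $r_1,\dots,r_s\geq0$. We say that they \emph{reversibly generate} $|\psi\rangle$ at these rates if stabiliser operations convert $|\psi\rangle^{\otimes N}$ into $\bigotimes_l|\chi_l\rangle^{\otimes\lfloor r_lN\rfloor}$, and conversely, with fidelity tending to $1$. In each direction, every number of copies may be changed by $o(N)$. A set of states reversibly generates $|\psi\rangle$ if finitely many of its members do so at some rates.

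\begin{corollary}\label{cor:generating}
    The states $|\chi_1\rangle,\dots,|\chi_s\rangle$ reversibly generate a pure state $|\psi\rangle$ at rates $r_1,\dots,r_s$ if and only if $m_\pi(\psi)=\sum_lr_l\,m_\pi(\chi_l)$ for every prime $\pi$. Consequently, no countable set of pure states reversibly generates every pure state in $\mathbb{C}^d$.
\end{corollary}
\begin{proof}
    Assume that $|\psi\rangle$ is reversibly generated. In at least one of the two directions, the nullity drops by at most $o(N)$. Apply Theorem~\ref{thr:main} in that direction and divide by $N$. This gives the identities.

    Conversely, assume the identities. The multiplicities of the two sides then differ by $O(1)$. In either direction, add $O(1)$ copies of the input states so that the input contains every prime at least as often as the target. The input is now equivalent to the target tensored with a product of primes. Each of these primes is the core of a qudit state: replace the other factors of the core in which it occurs by stabiliser states. So Lemma~\ref{lem:teleport}, followed by discarding, performs the conversion exactly.

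    A countable set of states involves only countably many primes. So the states that it generates fall into countably many equivalence classes. Each class contains finitely many states of $\mathbb{C}^d$ up to phase, because there are finitely many codes and, by Fact~\ref{fact:weyl}d, finitely many Clifford isomorphisms up to phase. But $\mathbb{C}^d$ contains uncountably many pure states.
\end{proof}

\section{Complex Conjugation}

\begin{corollary}\label{cor:conjugation}
    Let $|\psi\rangle\in(\mathbb{C}^d)^{\otimes n}$ be a pure non-stabiliser state. If $\psi\cong\psi^\ast$, then $R(\psi\to\psi^\ast)=1$, and a stabiliser protocol conjugates a single copy exactly. Otherwise there is $\gamma>0$ such that every stabiliser operation converts $|\psi\rangle^{\otimes N}$ into $|\psi^\ast\rangle^{\otimes M}$ with fidelity at most $\e^{-\gamma N}$, for all $N\geq 1$ and $M\geq(1-\gamma)N$.

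    The second case holds for almost every $|\psi\rangle$. It holds for every single-qubit pure state whose Bloch coordinates have distinct non-zero absolute values.
\end{corollary}
\begin{proof}
    Complex conjugation permutes the Weyl operators up to phases, so $\nu(\psi^\ast)=\nu(\psi)$. Thus $r_0=1$ in Theorem~\ref{thr:rates}, and condition c reads $\psi\cong\psi^\ast$. The dichotomy follows from that theorem and Lemma~\ref{lem:teleport}.

    The states that are not reduced lie in finitely many proper subspaces. A reduced state has $\psi\cong\psi^\ast$ only if $|\psi^\ast\rangle\propto\mathcal C|\psi\rangle$ for one of finitely many unitaries $\mathcal C$. For each $\mathcal C$ this is a real algebraic condition. It does not hold identically, because an antilinear bijection in dimension at least $2$ cannot preserve every line. So it defines a set of measure zero.

    On one qubit, Clifford unitaries act on the Bloch vector as signed permutations of determinant $1$, while conjugation acts as one of determinant $-1$. If $\psi\cong\psi^\ast$, then the Bloch vector is fixed by a signed permutation of determinant $-1$. A vector whose coordinates have distinct non-zero absolute values is fixed only by the identity.
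\end{proof}

\end{document}
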